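# How Large Must the Second Sample of a Random Forest Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Biau's random forests model, the trees are grown on one sample and their leaves are filled with another. The forest adapts to sparsity under the hypothesis that the splits find the $S$ strong variables. We drop this hypothesis and study the smallest risk that any such forest can have, when $m$ observations choose the splits and $n$ fill the leaves. We show that the minimax rate for sparse Lipschitz regression is attainable if and only if $m\gtrsim n^{\gamma/(S+2)}$. For a uniform design, $\gamma=(S+4)/2$. For an unknown density close to uniform, $\gamma$ rises to $(3S+2)/4$ when $S>6$. For an unknown density between distant bounds, it rises to $(3S+4)/4$ when $S>4$ and at least half of the variables are weak. Thus a vanishing fraction of the data suffices to grow the trees, and the exponent of this fraction depends on the numerical values of the density bounds.

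## 1 Introduction

### 1.1 Random forests

A random forest (Breiman [6]) predicts by averaging many randomized regression trees. An early explanation of its success in high dimension was given by Biau [3], for a model proposed in [7]. There the partitions are independent of the training sample, cells are cut at midpoints, and coordinate $j$ is cut with probability $p_{nj}$. Suppose that the regression function is Lipschitz and depends on $S$ of the $d$ variables. If $p_{nj}$ tends fast enough to $1/S$ on these variables, the risk is $\mathcal O(n^{-0.75/(S\log 2+0.75)})$. The condition on the $p_{nj}$ is an assumption. Section 3 of [3] argues informally that it can be met with a second sample of size $n$.

The rate has since been improved. Klusowski [14] found the exact exponent of this model, and other splitting schemes reach the minimax exponent [15, 23]. Trees optimized on the whole sample adapt to sparsity [22]. The use of separate data for splits and leaves is now common, under the name of honesty [11, 21]. Lower bounds are available for particular splitting rules [14, 20] and for single honest trees [19]. To our knowledge, none of this work says how much data the splits require, or what the best forest can achieve with a given amount. We answer these questions with lower bounds that hold for all splitting rules and any number of trees, and with matching upper bounds.

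The closest earlier work concerns variable selection and testing. Comminges and Dalalyan [9, 10] detect relevant variables through quadratic functionals when the design is known, and they point out in [9] that one may select on a small sample and estimate on a large one. Our exponent for the uniform design is the classical detection exponent (Ingster and Suslina [13]), as their work would suggest. The new point in that case is that no forest can circumvent it. For noiseless Boolean functions and constant accuracy, Beretta, Harms and Koch [2] show that selection is no harder under an unknown design than under the uniform one. We find that this fails for noisy regression.

Several of our tools have precedents. Statistics of degree four, with lower bounds that match three moments, appear in conditional independence testing (Canonne et al. [8], Neykov et al. [16]); our second exponent arises from a similar mechanism. Perturbing the design together with the regression function is a device from functional estimation (Robins et al. [17]; see also Aronow and Lopatto [1]). Selection by pairwise comparisons follows Birgé [4], and our last construction uses Matheron's dead leaves tessellation [5].

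### 1.2 The model

Fix integers $1\le S<d$ and numbers $L,B,\sigma>0$ and $\kappa\ge1$. Let $\mathcal F_S(\kappa)$ be the class of distributions of $(\mathbf X,Y)$ on $[0,1]^d\times\mathbb R$ such that:

1. The law $\mu$ of $\mathbf X$ has a density with values in $[1/\kappa,\kappa]$.
2. The function $r(\mathbf x)=\mathbb E[Y|\mathbf X=\mathbf x]$ is $L$-Lipschitz, is bounded by $B$, and depends only on the coordinates in some set $\mathcal S$ of size $S$.
3. $\mathbb V[Y|\mathbf X]\le\sigma^2$.

Neither $\mathcal S$ nor the density is known. The case $\kappa=1$ is the setting of [3].

We observe two independent i.i.d. samples from such a distribution: a training sample $\mathcal D_n=\{(\mathbf X_i,Y_i)\}_{i\le n}$ and a second sample $\mathcal D'_m$, with $n,m\ge1$. A *forest* is any measurable rule that builds a finite partition of $[0,1]^d$ into axis-parallel rectangles from $\mathcal D'_m$ and an independent randomizing variable $\Theta$. The tree $r_n(\mathbf x,\Theta)$ is the mean of the training responses in the cell of $\mathbf x$, and is $0$ if that cell is empty. The forest estimate is
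$$\bar r_n(\mathbf x)=\mathbb E_\Theta[r_n(\mathbf x,\Theta)].$$
The directions, positions and number of cuts are unrestricted. We study
$$\mathcal R(n,m)=\inf_{\text{forests}}\ \sup_{\mathcal F_S(\kappa)}\mathbb E[\bar r_n(\mathbf X)-r(\mathbf X)]^2 .$$
By Jensen's inequality, lower bounds on $\mathcal R$ also apply to averages of finitely many trees.

The letters $c$ and $C$ denote positive constants that depend only on $(S,d,L,B,\sigma,\kappa)$ and may change from line to line. The symbol $\asymp$ means equality up to such constants, and $\lambda$ is Lebesgue measure.

Section 2 states the results. Section 3 describes the splitting mechanism and discusses the model. Section 4 gives the finite example behind the hardest lower bound, and Section 5 contains the proofs.

## 2 Asymptotic analysis

Three exponents govern the problem:
$$\gamma_1=\frac{S+4}{2},\qquad \gamma_2=\max\Big(\gamma_1,\frac{3S+2}{4}\Big),\qquad \gamma_3=\max\Big(\gamma_1,\frac{3S+4}{4}\Big).$$
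They coincide for $S\le4$, and are all different for $S\ge7$. For a set $T$ of coordinates, let
$$\Delta(T)=\mathbb E\big[r(\mathbf X)-\mathbb E[Y|\mathbf X_T]\big]^2$$
be the error caused by discarding the other coordinates. We begin with what can be achieved.

**Proposition 2.1** *Let $\gamma=\gamma_1$ if $\kappa=1$, $\gamma=\gamma_2$ if $1<\kappa\le1.1$, and $\gamma=\gamma_3$ otherwise. There is a set $\hat{\mathcal S}$ of size $S$, computed from $\mathcal D'_m$, such that, uniformly over $\mathcal F_S(\kappa)$,*
$$\mathbb E\Delta(\hat{\mathcal S})\le Cm^{-2/\gamma}.$$
*A tree that cuts the coordinates of $\hat{\mathcal S}$ in turn at midpoints, down to sides of order $n^{-1/(S+2)}$, has risk at most $C(n^{-2/(S+2)}+m^{-2/\gamma})$.*

One can also ignore the second sample and cut all $d$ coordinates in turn, which gives a risk of order $n^{-2/(d+2)}$. A forest need not select variables at all, and one might hope that averaging trees built on different guesses improves on both options. The next result limits what any such strategy can do.

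**Proposition 2.2** *The bound*
$$\mathcal R(n,m)\ge c\Big[n^{-2/(S+2)}+\min\big(m^{-2/\gamma},\,n^{-2/(d'+2)}\big)\Big]$$
*holds in each of the following cases:*

*(i) $\kappa\ge1$, with $\gamma=\gamma_1$ and $d'=d$;*

*(ii) $\kappa>1$, with $\gamma=\gamma_2$ and $d'=d$;*

*(iii) $\kappa\ge10^6$ and $d\ge2S$, with $\gamma=\gamma_3$ and $d'=2S$.*

Together, the two propositions give our main theorem.

**Theorem 2.1** *Consider the three regimes*

*(A) $\kappa=1$ or $S\le4$, with $\gamma=\gamma_1$;*

*(B) $1<\kappa\le1.1$, with $\gamma=\gamma_2$;*

*(C) $\kappa\ge10^6$ and $d\ge2S$, with $\gamma=\gamma_3$.*

*Then*
$$\mathcal R(n,m)\asymp n^{-2/(S+2)}+\min\big(m^{-2/\gamma},\,n^{-2/(d+2)}\big).\tag{2.1}$$
*This holds for all $n,m$ in (A) and (B). In (C), it holds for all $n,m$ if $d=2S$, and for $m\ge n^{\gamma/(2S+2)}$ otherwise.*

The first term in (2.1) is the minimax rate when $\mathcal S$ is known (Stone [18]). Since $d'>S$ in Proposition 2.2, the two propositions also tell us exactly when this rate can be reached.

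**Corollary 2.1** *In each of the regimes (A), (B) and (C),*
$$\mathcal R(n,m_n)=\mathcal O\big(n^{-2/(S+2)}\big)\quad\text{if and only if}\quad\liminf_{n\to\infty}\frac{m_n}{n^{\gamma/(S+2)}}>0 .$$

The table gives the exponent $\gamma/(S+2)$.

| | $S=2$ | $S=4$ | $S=6$ | $S=10$ | $S\to\infty$ |
|---|---|---|---|---|---|
| $\kappa=1$ | 3/4 | 2/3 | 5/8 | 7/12 | 1/2 |
| $1<\kappa\le1.1$ | 3/4 | 2/3 | 5/8 | 2/3 | 3/4 |
| $\kappa\ge10^6$, $d\ge2S$ | 3/4 | 2/3 | 11/16 | 17/24 | 3/4 |

The optimal tree has about $n^{S/(S+2)}$ leaves, and $\gamma<S$ as soon as $S\ge5$. The second sample may then have polynomially fewer points than the tree has leaves. By contrast, the argument in Section 3 of [3] relies on many points in every leaf.

The same bounds give the minimax rate of variable selection itself.

**Corollary 2.2** *In each of the three regimes, as $m\to\infty$,*
$$\inf_{\hat{\mathcal S}}\sup_{\mathcal F_S(\kappa)}\mathbb E\Delta(\hat{\mathcal S})\asymp m^{-2/\gamma},$$
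*where the infimum is over all sets of size $S$ computed from $\mathcal D'_m$.*

For the lower bound, take $n=\lceil m^{(S+3)/\gamma}\rceil$ and compare Proposition 2.2 with Fact 5.1 below.

**Remark 1** It is noted in [3, Remark 5] that a density bounded above and below can replace the uniform one. For the averaging step, this indeed changes only constants. For the choice of the splits it changes the exponent. If $S\ge7$, an arbitrarily small unknown perturbation of the density does so. If $S\ge5$ and $d\ge2S$, the exponent differs between $\kappa=1.1$ and $\kappa=10^6$. ∎

**Remark 2** Let $\kappa=1$ and $S\ge2$, and run the forest of [3] with $p_{nj}=1/S$ on $\hat{\mathcal S}$. Given $\mathcal D'_m$, the function $\mathbb E[Y|\mathbf X_{\hat{\mathcal S}}]$ is $L$-Lipschitz and the residual variance is at most $\sigma^2+B^2$. Theorem 2.2 of [3], applied in dimension $S$, then gives the risk bound
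$$C\big(n^{-0.75/(S\log2+0.75)}+m^{-4/(S+4)}\big).$$
So the rate of [3] holds uniformly over the class, with no prior knowledge of $\mathcal S$. ∎

## 3 Discussion

We now describe how $\hat{\mathcal S}$ is obtained. Assume $m\ge4$, since Proposition 2.1 is otherwise satisfied by any set, and put $h=1/\lceil m^{1/\gamma}\rceil$. For a set $T$ of coordinates, the *$T$-cells* are obtained by dividing each coordinate of $T$ into intervals of length $h$. Define
$$e_T(\mathbf x,\mathbf x')=h^{-|T|}\,\mathbf 1_{[\mathbf x,\mathbf x'\text{ are in the same }T\text{-cell}]},$$
$$w_{T,Z}=e_Z(\mathbf x_3,\mathbf x_1)\,e_T(\mathbf x_1,\mathbf x_2)\,e_Z(\mathbf x_2,\mathbf x_4).$$
The weight $w_{T,Z}$ picks out paths $3-1-2-4$ of neighboring observations. Two distinct sets $T,T'$ of size $S$ are compared through one of the kernels
$$\begin{aligned}
K^{(1)}_{T,T'}&=-w_{T,\emptyset}\;y_1y_2,\\
K^{(2)}_{T,T'}&=-w_{T,T\cap T'}\;(y_1-y_3)(y_2-y_4),\\
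K^{(3)}_{T,T'}&=w_{T,T'}\;(y_1-y_2)(y_3-y_4).
\end{aligned}$$
If $S\ge5$, we use $K^{(1)}$ for $\kappa=1$ and $K^{(2)}$ for $1<\kappa\le1.1$. In all other cases we use $K^{(3)}$.

Take four disjoint blocks of size $\lfloor m/4\rfloor$ from $\mathcal D'_m$. Let $\hat K_{T,T'}$ be the average of the kernel over all quadruples whose $i$-th member comes from the $i$-th block. Set $D(T,T')=\hat K_{T,T'}-\hat K_{T',T}$ and $D(T,T)=0$, and choose
$$\hat{\mathcal S}\in\arg\min_{T}\ \max_{T'}D(T,T').$$

Informally, the first kernel compares the variances explained by $T$ and $T'$. It weights each cell by its squared mass, which is correct only for a uniform design. The second kernel removes the effect of the shared variables by differencing, and this suffices when the weights are nearly correct. When they are far from correct, weak variables that are dependent on the strong ones can appear to explain just as much.

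The third kernel asks whether the difference between two points of one $T$-cell is reproduced by their $T'$-neighbors. Whatever the weights, its mean is nearly a sum of squares if $T'=\mathcal S$, and nearly zero if $T=\mathcal S$. In each case a usable tuple carries a signal of order $h^2$, so about $h^{-4}$ tuples are needed. The available numbers are $m^2h^S$, $m^4h^{3S-2}$ and $m^4h^{3S}$, which explains the three exponents.

The larger exponents are the price of making the partition independent of the whole training sample. The notion of honesty in [21] lets the splits see the training inputs, and hides only the responses. This weaker requirement removes the effect of $\kappa$.

**Proposition 3.1** *Suppose that the partitions may also depend on $\mathbf X_1,\dots,\mathbf X_n$. Then (2.1) holds with $\gamma=\gamma_1$, for every $\kappa\ge1$ and all $n,m$.*

Some questions remain open. For $1.1<\kappa<10^6$, and for large $\kappa$ when $d<2S$, we only know that the exponent lies between $\gamma_2$ and $\gamma_3$. Neither numerical cutoff has been optimized. Our lower bounds use two-valued responses, whose conditional variance varies with $\mathbf X$. The class of [3] allows this, but noise independent of $\mathbf X$ may lead to smaller thresholds. Finally, $S$ is known, $d$ is fixed, and all trees share one division of the data. We do not treat forests that redivide the data for each tree.

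## 4 A small example

Case (iii) of Proposition 2.2 needs two blocks of variables with the following property: pairs and triples of neighboring observations do not reveal which block drives the response. We will give each region of each block one of five types. The response will depend on the type through a vector $G$, and the marginal density will be proportional to a vector $a$. Two symmetric matrices $P$ and $Q$ will specify the dependence between the blocks.

Let
$$a=(1,49,25,1,49),\qquad G=(7,1,0,0,0),\qquad
P=\begin{pmatrix}1&1&46&151&1\\1&1&46&151&1\\46&46&6&1&1\\151&151&1&1&1\\1&1&1&1&3247\end{pmatrix}.$$
Let $Q_{13}=Q_{31}=Q_{23}=Q_{32}=35$, and let the other entries of $Q$ be zero. The row sums of $P$ are $\pi=(200,200,100,305,3251)$, and they add up to $4056$. Put
$$b_i=\frac{a_i}{\pi_i},\qquad \Lambda=\sum_i\frac1{b_i}=\frac{4056}{7},\qquad \nu_i=\frac1{\Lambda b_i},$$
$$F_0(i,j)=\Lambda b_ib_jP_{ij},\qquad F_1(i,j)=\Lambda b_ib_jQ_{ij}.$$
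Finally, let $\tau$ be a random type with law $\nu$, and set $U_i=a_iG_i$ and $V_i=\mathbb E[F_1(i,\tau)G_\tau]$.

**Lemma 4.1** *For all types $i,j$:*

*(i) $\mathbb EF_0(i,\tau)=a_i$ and $\mathbb Ea_\tau=7$.*

*(ii) $\mathbb EU_\tau^2=\mathbb EV_\tau^2$ and $\mathbb E[a_\tau U_\tau^2]=\mathbb E[a_\tau V_\tau^2]$.*

*(iii) $G_i\,\mathbb E[F_0(i,\tau)(a_\tau-7)]=0$ and $\mathbb E[F_1(i,\tau)G_\tau(a_\tau-7)]=0$.*

*(iv) $10^{-5}\Lambda\le F_0(i,j)+tF_1(i,j)\le6\Lambda$ whenever $|t|\le10/9$.*

**Proof of Lemma 4.1** For any vector $\varphi$, we have $\mathbb E[F_0(i,\tau)\varphi_\tau]=b_i(P\varphi)_i$, and likewise for $F_1$ and $Q$. Also $\mathbb Ea_\tau=\sum_i\pi_i/\Lambda$. This gives (i), as well as
$$U=(7,49,0,0,0),\qquad V=(0,0,70,0,0).$$
Since $\Lambda(\nu_1,\nu_2,\nu_3)=(200,200/49,4)$, statement (ii) reads
$$9800+9800=19600,\qquad 9800+49\cdot9800=25\cdot19600.$$
Next, $a-7=(-6,42,18,-6,42)$. The only nontrivial cases of (iii) are
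$$-6+42+46\cdot18-151\cdot6+42=0,\qquad 35\,(7\cdot(-6)+42)=0.$$
For (iv), note that $P_{ij}+tQ_{ij}\ge1$ and $b_i\ge1/305$. The largest value of $b_ib_j(P_{ij}+tQ_{ij})$ occurs at $(i,j)=(2,3)$ and is below $85\cdot49/800<6$. ∎

## 5 Proofs

The following fact converts a selection of variables into a tree.

**Fact 5.1** *Let $\hat{\mathcal S}$ be any random set of size $S$, possibly depending on both samples. The tree of Proposition 2.1 has risk at most $C\big(n^{-2/(S+2)}+\mathbb E\Delta(\hat{\mathcal S})\big)$.*

Indeed, fix $T$ and average $r$ over the other coordinates with respect to Lebesgue measure. The result is $L$-Lipschitz, and its squared $L^2(\mu)$ distance to $r$ is at most $\kappa^2\Delta(T)$. The approximation error of the grid on $T$ is therefore at most $C(\Delta(T)+n^{-2/(S+2)})$.

A binomial $\mathcal B(n,p)$ variable $N$ satisfies $\mathbb E[N^{-1}\mathbf 1_{[N>0]}]\le2/(np)$ (see [12, Lemma 4.1]) and $\mathbb P(N=0)\le1/(np)$. Hence each cell contributes at most $C/n$ to the expected estimation error, and the grid contributes at most $Cn^{-2/(S+2)}$. The estimation error for $\hat{\mathcal S}$ is at most the sum of these errors over all $T$.

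### 5.1 Proof of Proposition 2.1

Write $k=h^{-S}$. Let $r_T$ be the $L^2(\mu)$ projection of $r$ on the functions that are constant on $T$-cells, and put $\Delta_h(T)=\mathbb E[r(\mathbf X)-r_T(\mathbf X)]^2$. Then $\Delta(T)\le\Delta_h(T)$ and $\Delta_h(\mathcal S)\le SL^2h^2$. We will show that, for some constant $c_*>0$ and all $T$ of size $S$,
$$\mathbb ED(T,\mathcal S)\ge2c_*\Delta_h(T)-Ch^2,\qquad \mathbb VD(T,\mathcal S)\le Ch^2\big(\Delta_h(T)+h^2\big).\tag{5.1}$$

Let us first see that this suffices. Set $\eta=\max_T\big(c_*\Delta_h(T)-D(T,\mathcal S)\big)_+$. By the definition of $\hat{\mathcal S}$ and the antisymmetry of $D$,
$$c_*\Delta_h(\hat{\mathcal S})\le\eta+D(\hat{\mathcal S},\mathcal S)\le\eta+\max_TD(\mathcal S,T)\le2\eta .$$
Put $\xi=D(T,\mathcal S)-\mathbb ED(T,\mathcal S)$ and $t=c_*\Delta_h(T)+h^2$. Since $|\xi|-t\le\xi^2/t$, the first part of (5.1) gives
$$c_*\Delta_h(T)-D(T,\mathcal S)\le Ch^2+\xi^2/t.$$
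The second part, summed over $T$, now yields $\mathbb E\eta\le Ch^2$. With Fact 5.1, this proves the proposition.

It remains to prove (5.1), which is trivial for $T=\mathcal S$. Assume $T\ne\mathcal S$.

*The means.* For the first kernel the design is uniform, so $\mathbb E\hat K_{T,T'}=\Delta_h(T)-\mathbb Er^2(\mathbf X)$. Thus $\mathbb ED(T,\mathcal S)=\Delta_h(T)-\Delta_h(\mathcal S)$.

For the second kernel, let $Z=T\cap T'$. Integrating out observations 3 and 4, and then 1 and 2, gives
$$-\mathbb E\hat K_{T,T'}=\sum_{A}k\mu(A)^2\,\big(h^{-|Z|}\mu(A_Z)\big)^2\,(r_T-r_Z)^2\big|_A ,$$
where $A$ runs over the $T$-cells and $A_Z$ is the $Z$-cell containing $A$. This is within a factor $\kappa^3$ of $\int(r_T-r_Z)^2d\mu=\Delta_h(Z)-\Delta_h(T)$.

Now take $Z=T\cap\mathcal S$. Under Lebesgue measure, the projections of $r$ on the $T$-cells and on the $Z$-cells are equal. Hence $\Delta_h(T)\le\Delta_h(Z)\le\kappa^2\Delta_h(T)$, and
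$$\mathbb ED(T,\mathcal S)\ge\big(\kappa^{-3}-\kappa^3(\kappa^2-1)\big)\Delta_h(T)-\Delta_h(\mathcal S).$$
The coefficient exceeds $0.4$ when $\kappa\le1.1$.

For the third kernel, let $p(\mathbf x)=\mathbb Ee_{T'}(\mathbf x,\mathbf X)\in[1/\kappa,\kappa]$, and define the positive semidefinite form
$$\langle u,v\rangle=\mathbb E\big[e_T(\mathbf X_1,\mathbf X_2)\,p(\mathbf X_1)p(\mathbf X_2)\,(u(\mathbf X_1)-u(\mathbf X_2))(v(\mathbf X_1)-v(\mathbf X_2))\big].$$
The quantity $\langle u,u\rangle$ is within a factor $\kappa^3$ of twice the mean variance of $u$ inside the $T$-cells. Integrating out observations 3 and 4 gives
$$\mathbb E\hat K_{T,T'}=\langle r,r_{T'}\rangle=\langle r,r\rangle-\langle r,r-r_{T'}\rangle .$$
By the Cauchy–Schwarz inequality, the last term is at most $2\kappa^3\sqrt{\Delta_h(T)\Delta_h(T')}$ in absolute value. Therefore
$$\mathbb ED(T,\mathcal S)\ge2\kappa^{-3}\Delta_h(T)-2\kappa^3\Delta_h(\mathcal S)-4\kappa^3\sqrt{\Delta_h(T)\Delta_h(\mathcal S)}\ge\kappa^{-3}\Delta_h(T)-Ch^2 .$$

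*The variances.* The three kernels use $w_{T,Z}$ with $|Z|=0$, $|Z|\le S-1$ and $|Z|=S$ respectively. By technical Lemma 5.2 and the choice of $h$, in each case
$$\mathbb V\hat K_{T,T'}\le C(\zeta/m+h^4),\qquad \zeta=\max_{i\le4}\mathbb E\big[\mathbb E^2[K_{T,T'}\,|\,\mathbf X_i,Y_i]\big]\le C .$$
The first two kernels are used only when $S\ge5$. Then $1/m\le Ch^4$, and (5.1) follows.

For the third kernel, fix $i$. One of the differences $Y_1-Y_2$ and $Y_3-Y_4$ does not involve $Y_i$; call it $Y_s-Y_t$. It may be replaced by $r(\mathbf X_s)-r(\mathbf X_t)$ in the conditional expectation. Since $\mathbb E[w_{T,T'}|\mathbf X_i]\le\kappa^3$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[\mathbb E^2[K_{T,T'}\,|\,\mathbf X_i,Y_i]\big]\le C\,\mathbb E\big[w_{T,T'}\,(r(\mathbf X_s)-r(\mathbf X_t))^2\big].$$
If $s$ and $t$ are adjacent on the path $3-1-2-4$, the last expectation is at most $2\kappa^3\max(\Delta_h(T),\Delta_h(T'))$. For $\{s,t\}=\{3,4\}$, write the difference as a sum along the path. Thus $\zeta\le C(\Delta_h(T)+\Delta_h(T'))$. As $1/m\le Ch^2$, this completes the proof of (5.1).

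### 5.2 Proof of Proposition 2.2

Put $\delta=1/(16d)$, and let $h\le\min(1/2,B/(4\sigma))$ be the inverse of an integer. To a density $f$ and a function $g$ with $|g|\le h$, we associate the distribution
$$\mathbf X\sim f,\qquad \mathbb P\big(Y=B/2\pm\sigma\,\big|\,\mathbf X\big)=\frac{1\pm g(\mathbf X)}2 .\tag{5.2}$$
Then $r=B/2+\sigma g$ takes values in $[B/4,B]$, and $3\sigma^2/4\le\mathbb V[Y|\mathbf X]\le\sigma^2$.

Let $R$ be an integer dividing $1/h$, and divide every line parallel to the $j$-th axis into consecutive segments of length $Rh$. Write $\mathrm{osc}_j(\mathbf x)$ for the variance of $g$, under the uniform law, on the segment containing $\mathbf x$.

The first step shows that a forest must cut finely in every direction that the second sample cannot rule out.

**Lemma 5.1** *Let $\mathcal T$ be a family of sets of size $S$ whose union has $d'$ elements. Suppose that to each $T\in\mathcal T$ corresponds a random pair $(f,g)$ such that:*

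*(H1) $f$ takes values in $[1/\kappa,\kappa]$, and $g$ is an $(L/\sigma)$-Lipschitz function of $\mathbf x_T$ bounded by $h$;*

*(H2) $\mathbb E\lambda\{\mathrm{osc}_j<c_0h^2\}\le\delta$ for every $j\in T$;*

*(H3) the resulting mixture laws of $\mathcal D'_m$ are within total variation distance $\delta$ of one another.*

*Then $\mathcal R(n,m)\ge c\min\big(h^2,1/(nh^{d'})\big)$, where $c$ also depends on $R$ and $c_0$.*

**Proof of Lemma 5.1** Fix a forest, and let $\varrho$ be its maximal risk. For a given tree, let $\mathcal B_0$ be the union of the empty cells, and $\mathcal B_j$ the union of the cells whose $j$-th side is at least $4Rh$. Write $\mathbb E_T$ for expectation over everything, including $\Theta$ and the pair attached to $T$.

*Step 1: long cells cause bias.* We claim that
$$\mathbb E_T\lambda(\mathcal B_j)\le2\delta+C\sqrt\varrho/h\qquad\text{for }j\in T\cup\{0\}.\tag{5.3}$$
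Let $\tilde r$ be the $L^2(\mu)$ projection of $r$ on the partition. Let $q(\mathbf x)=(1-\mu(A))^n$, where $A$ is the cell of $\mathbf x$. Given $(f,g)$ and the partition, the tree has mean $(1-q)\tilde r$. So, for every function $u$ determined by $(f,g)$ and bounded by a constant $u_0$,
$$\mathbb E_T\int u\,(r-\tilde r+q\tilde r)\,d\mu=\mathbb E_T\int u\,(r-\bar r_n)\,d\mu\le u_0\sqrt\varrho .$$
The choice $u=1$ gives $\mathbb E_T\int q\,d\mu\le4\sqrt\varrho/B$, which proves (5.3) for $j=0$. The choice $u=r-B/2$ then gives
$$\mathbb E_T\int(r-\tilde r)^2d\mu\le5\sigma h\sqrt\varrho .$$
At least half of the volume of $\mathcal B_j$ is covered by segments in direction $j$ that lie in a single cell, and $\tilde r$ is constant on these segments. Hence
$$\kappa\int(r-\tilde r)^2d\mu\ge\sigma^2c_0h^2\Big(\tfrac12\lambda(\mathcal B_j)-\lambda\{\mathrm{osc}_j<c_0h^2\}\Big),$$
and (5.3) follows from (H2).

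*Step 2: all candidate directions are cut.* If $\varrho\ge ch^2$ we are done, so we may assume that the right side of (5.3) is at most $3\delta$. Fix $T_0\in\mathcal T$, and let $J$ be the union of the family. For $j\ge1$, the set $\mathcal B_j$ depends only on $(\mathcal D'_m,\Theta)$. By (H3), $\mathbb E_{T_0}\lambda(\mathcal B_j)\le4\delta$ for every $j\in J$. The set $\mathcal B=\mathcal B_0\cup\bigcup_{j\in J}\mathcal B_j$ therefore satisfies $\mathbb E_{T_0}\lambda(\mathcal B)\le4(d+1)\delta\le1/2$.

*Step 3: small cells cause variance.* Write $\bar r_n(\mathbf x)=\sum_iW_i(\mathbf x)Y_i$. The weights are nonnegative and do not involve the training responses, so
$$\varrho\ge c\,\mathbb E_{T_0}\int\sum_iW_i^2\,d\lambda .$$
Let $N(\mathbf x)$ be the number of $\mathbf X_i$ within $4Rh$ of $\mathbf x$ in all coordinates of $J$. Its mean is at most $\kappa n(8Rh)^{d'}$. A tree for which $\mathbf x\notin\mathcal B$ puts total weight one on these points, so
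$$\mathbb P_\Theta(\mathbf x\notin\mathcal B)\le\Big(N(\mathbf x)\sum_iW_i^2(\mathbf x)\Big)^{1/2}.$$
Integrating and applying the Cauchy–Schwarz inequality, we get $1/4\le Cnh^{d'}\varrho$. ∎

In each of the three cases, we will construct a family satisfying (H1) and (H2), with $R$ and $c_0$ independent of $h$. We will check (H3) whenever $mh^\gamma$ is below a small constant. Taking $1/h$ to be a large fixed multiple of $R\lceil\max(m^{1/\gamma},n^{1/(d'+2)})\rceil$ then gives
$$\mathcal R(n,m)\ge c\min\big(m^{-2/\gamma},n^{-2/(d'+2)}\big).$$
For a family reduced to one set, (H3) is void, and the choice $h\asymp n^{-1/(S+2)}$ gives $\mathcal R(n,m)\ge cn^{-2/(S+2)}$. The two bounds together prove the proposition.

Fix a $1$-periodic Lipschitz function $\psi$ that is nonzero almost everywhere and satisfies
$$|\psi|\le1,\qquad\psi(0)=0,\qquad\int_0^1\psi=0,\qquad\Big(\int_0^1\psi^2\Big)^S\ge1-\delta .$$
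Below, $\varepsilon=c_1h$, where $c_1$ is small enough for the conditions on $g$ in (H1) to hold. All random signs are fair and independent.

**Case (i).** Let $\mathcal T$ contain all sets of size $S$. Take $f=1$, give each $T$-cell a sign $s$, and on that cell put
$$g(\mathbf x)=\varepsilon s\prod_{j\in T}\psi(x^{(j)}/h).$$
With $R=1$, the value of $\mathrm{osc}_j/h^2$ at a uniform point is almost surely positive, and its law does not depend on $h$. This gives (H2).

For (H3), compare the mixture with the law obtained for $g=0$. If $\tilde g$ is an independent copy of $g$, the chi-square divergence satisfies
$$1+\chi^2=\mathbb E\Big(1+\int g\tilde g\,d\lambda\Big)^m\le\big(\cosh(mh^{S+2})\big)^{h^{-S}}\le\exp\big(m^2h^{S+4}/2\big).$$
So $\chi^2$ is small when $mh^{\gamma_1}$ is small.

**Case (ii).** By case (i), we may assume $S\ge7$. Call *columns* the $\{1,\dots,S-1\}$-cells, and choose $\beta\in(0,1/2]$ with $(1-\beta)^d\ge1/\kappa$. Independently in each column, draw:

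- a sign $s$;
- for each $j\ge S$, a fair bit $\omega_j\in\{0,1\}$;
- for each $j\ge S$, a function $\xi_j=\pm\beta\psi(x^{(j)}/h)$, with a new sign on each grid interval of length $h$.

With $\Psi=\prod_{i<S}\psi(x^{(i)}/h)$, define on that column
$$f=\prod_{j\ge S}(1+\omega_j\xi_j),\qquad g_j=\varepsilon s\Psi\,\frac{2\omega_j+\xi_j}{1+\omega_j\xi_j},\qquad g_0=\sqrt2\,\varepsilon s\Psi .$$
The pair $(f,g_j)$ is attached to the set $\{1,\dots,S-1,j\}$, so that $d'=d$. The function $f$ is a density with values in $[1/\kappa,\kappa]$. Since $\psi(0)=0$, each $g_j$ is continuous across cells, and (H1) holds. On almost every segment in one of its $S$ directions, $g_j$ is nonconstant. So (H2) holds with $R=1$, as in case (i).

We compare $g_j$ with $g_0$ through technical Lemma 5.3, taking $F=f/\kappa$ and grouping the points by column. The moments in (5.4) factorize over the coordinates $S,\dots,d$, and only the $j$-th factor differs. Write $\omega=\omega_j$, and let $z_1,\dots,z_t$ be the values of $\xi_j$ at the points concerned. The identity to be checked is
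$$\mathbb E\Big[(2\omega+z_1)(2\omega+z_2)\prod_{i=3}^t(1+\omega z_i)\Big]=2\,\mathbb E\prod_{i=1}^t(1+\omega z_i).$$
For $t\le3$, both sides equal $2+\sum_{i<i'}\mathbb E[z_iz_{i'}]$. If the points lie in distinct grid intervals of coordinate $j$, both sides equal $2$. An unbalanced group thus has at least four points, two of which share an interval.

Take $M$ to be a large constant multiple of $m$, and let $\theta=Mh^{S-1}$. As $S-1\ge\gamma_2$, we may assume $\theta\le1$. The quantity $\Sigma$ of Lemma 5.3 then satisfies
$$\Sigma\le h^{-(S-1)}\sum_{t\ge4}\frac{(8\theta)^t}{t!}\big(t^2h^5+h^8\big)\le CM^4h^{3S+2}.$$
This proves (H3) when $mh^{\gamma_2}$ is small.

**Case (iii).** By case (i), we may assume $S\ge5$. Let $\mathcal T=\{T,T'\}$, with $T$ and $T'$ disjoint. Distances in this part are taken in the supremum norm. We use random regions instead of a grid, because a function that vanishes on a known grid would reveal its block.

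*The random field.* Take a Poisson process of unit intensity on $\mathbb R^S\times(0,\infty)$, and call the last coordinate time. Give each of its points an independent sign and an independent type with law $\nu$. The *owner* of $\mathbf u\in\mathbb R^S$ is the earliest Poisson point whose position is within distance $1$ of $\mathbf u$. Let $s(\mathbf u)$ and $\tau(\mathbf u)$ be the sign and type of the owner.

Choose $\beta\in(0,1)$ with $((1-\beta)/(1+\beta))^S\ge0.9$, and define
$$\chi(\mathbf u)=s(\mathbf u)\min\Big(1,\ \beta^{-1}\,\mathrm{dist}\big(\mathbf u,\{\text{points with another owner}\}\big)\Big).$$
The field $(\chi,\tau)$ has the following properties.

- It is stationary, and its value at $\mathbf u$ depends only on the Poisson points within distance $2$.
- The type $\tau(\mathbf u)$ has law $\nu$ and is independent of $\chi(\mathbf u)$.
- The function $\chi G_\tau$ is $(14/\beta)$-Lipschitz.
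- The number $v=\mathbb E\chi^2(\mathbf u)$ is at least $0.9$. Indeed, $|\chi(\mathbf u)|=1$ if the earliest point within distance $1+\beta$ lies within distance $1-\beta$.

*The two hypotheses.* Let $(\chi',\tau')$ be an independent copy of the field. Evaluate $(\chi,\tau)$ at $\mathbf x_T/h$ and $(\chi',\tau')$ at $\mathbf x_{T'}/h$, and put
$$F=F_0(\tau,\tau')+v^{-1}\chi\chi'F_1(\tau,\tau'),\qquad f=\frac{F}{\int F\,d\lambda},\qquad g=\varepsilon\chi G_\tau,\qquad g'=\varepsilon\chi'G_{\tau'}.$$
The pair $(f,g)$ is attached to $T$, and $(f,g')$ to $T'$. By Lemma 4.1(iv), $f$ takes values in $[10^{-6},10^6]$, so (H1) holds.

Along a line, the values of $\chi G_\tau$ at points spaced $5$ apart are i.i.d., symmetric, and nonzero with positive probability. For large $R$, this continuous function is therefore nonconstant on a given segment of length $R$ with probability at least $1-\delta/2$. By stationarity, (H2) holds for some $c_0>0$ independent of $h$.

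*Small groups are balanced.* We apply Lemma 5.3 to $F/(6\Lambda)$. Reversing all signs in both fields preserves $F$ and negates $g$ and $g'$. Join two points by a $T$-edge if their $T$-coordinates are within $4h$, and similarly for $T'$. The groups are the connected components of this graph, and the fields on different groups are independent.

Consider a group of at most three points, no two of which are within $8h$ in all coordinates of $T\cup T'$. We claim that it is balanced. On any subset of such a group, either all edges are of one kind, or the graph is a path with one edge of each kind. We omit the factor $\varepsilon$, and use subscripts to index the points.

If a point has no $T'$-edge in the subset, we can average over the primed field at that point alone. By Lemma 4.1(i) and the definitions of $U$ and $V$, this replaces
$$F,\quad Fg,\quad Fg'\qquad\text{by}\qquad a_\tau,\quad\chi U_\tau,\quad\chi V_\tau .$$
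Likewise, at a point with no $T$-edge, these quantities become $a_{\tau'}$, $\chi'V_{\tau'}$ and $\chi'U_{\tau'}$.

Suppose first that all edges are of one kind. By symmetry, we may assume that there is no $T'$-edge. With the two factors $g$ placed at points 1 and 2, the moment in (5.4) is
$$\mathbb E[\chi_1\chi_2U_{\tau_1}U_{\tau_2}a_{\tau_3}],$$
without the last factor if there are only two points. For $g'$, the vector $U$ is replaced by $V$. Condition on the positions and times of the Poisson points. The moment vanishes unless 1 and 2 have the same owner. In that case it is $|\chi_1\chi_2|$ times one of $\mathbb EU_\tau^2$, $7\,\mathbb EU_\tau^2$ and $\mathbb E[a_\tau U_\tau^2]$. By Lemma 4.1(ii), replacing $U$ by $V$ changes nothing.

Suppose next that $1-2$ is a $T$-edge and $2-3$ is a $T'$-edge. There are three ways to place the two factors $g$.

If they are at 1 and 3, the moment is
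$$\mathbb E\big[\chi_1U_{\tau_1}F(\mathbf x_2)\chi'_3V_{\tau'_3}\big]=v^{-1}\,\mathbb E[\chi_1\chi_2]\,\mathbb E[\chi'_2\chi'_3]\sum_{i,j}\nu_i\nu_jU_iF_1(i,j)V_j .$$
For $g'$, the vectors $U$ and $V$ are exchanged. The value is the same because $F_1$ is symmetric.

If they are at 1 and 2, point 3 contributes $a_{\tau'_3}=7+(a_{\tau'_3}-7)$. The constant gives $7$ times a two-point moment, which we have already matched. The remainders for $g$ and $g'$ are
$$\mathbb E\big[\chi_1U_{\tau_1}\,\chi_2G_{\tau_2}\,F(\mathbf x_2)(a_{\tau'_3}-7)\big]
\quad\text{and}\quad
\mathbb E\big[\chi_1V_{\tau_1}\,\chi'_2G_{\tau'_2}\,F(\mathbf x_2)(a_{\tau'_3}-7)\big].$$
Average over the sign and type of the primed owner of point 3. If this owner differs from that of point 2, both remainders vanish because $\mathbb Ea_\tau=7$. Otherwise they vanish by the two identities of Lemma 4.1(iii).

The placement at 2 and 3 follows by exchanging the two blocks. This proves the claim.

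*The other groups are rare.* Again take $M$ to be a large constant multiple of $m$. Since $S\ge\gamma_3$, we may assume that $Mh^S$ is small. Counting spanning trees, the expected number of groups of size $t\ge2$ is at most
$$\binom Mt\,t^{t-2}\big(2(8h)^S\big)^{t-1}\le M(CMh^S)^{t-1}.$$
By the claim, the expected number of unbalanced groups of size at most three is at most $M^2(16h)^{2S}\le C$. Consequently,
$$\Sigma\le C\big(M^4h^{3S+4}+h^4\big).$$
Both terms are small when $mh^{\gamma_3}$ is small. This proves (H3), and the proposition.

### 5.3 Proof of Proposition 3.1

*Upper bound.* For $S\le4$, this is Proposition 2.1. Let $S\ge5$ and $\gamma=\gamma_1$. By discarding data, we may assume $m\le Cn^{\gamma_1/(S+2)}$. With $h$ as in Section 3 and $k=h^{-S}$, we then have $k/n+n^{-1/2}\le Ch^2$.

Let $\hat\mu$ be the empirical law of $\mathbf X_1,\dots,\mathbf X_n$. In the first kernel, replace the factor $k$ on a $T$-cell $A$ by
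$$k_A=1\big/\max\big(\hat\mu(A),1/(2\kappa k)\big),$$
and call the resulting statistic $\hat K_T$. Since $k_A\le2\kappa k$, the proof of Lemma 5.2 bounds its variance given $\hat\mu$ by $C(1/m+k/m^2)\le Ch^4$. Its conditional mean is $-\sum_Ak_A\mu(A)^2\,r_T^2|_A$.

Put $u_A=\hat\mu(A)/\mu(A)-1$. Treating $|u_A|\le1/2$ and $|u_A|>1/2$ separately, we find
$$|k_A\mu(A)-1+u_A|\le Cu_A^2,\qquad\text{and}\qquad\mathbb Eu_A^2\le\kappa k/n .$$
The linear terms add up to $\int r_T^2\,d(\hat\mu-\mu)$, which has standard deviation at most $B^2/\sqrt n$. Hence
$$\mathbb E\big|\hat K_T-\Delta_h(T)+\mathbb Er^2(\mathbf X)\big|\le Ch^2 .$$
A minimizer $\hat{\mathcal S}$ of $\hat K_T$ thus satisfies $\mathbb E\Delta(\hat{\mathcal S})\le Ch^2$. We conclude with Fact 5.1, or with the tree on all $d$ coordinates if its bound is smaller.

*Lower bound.* Use the family of case (i), but remove the offset $B/2$ from (5.2), so that $r=\sigma g$. The training inputs are uniform and independent of $(g,\mathcal D'_m)$ under every hypothesis. Steps 2 and 3 of Lemma 5.1 therefore remain valid, and only (5.3) needs a new proof.

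Let $\tilde r$ now denote the tree computed with the responses $r(\mathbf X_i)$. It is constant on cells, bounded by $\sigma\varepsilon$, and zero on $\mathcal B_0$. If a cell $A$ has $j$-th side at least $4h$ for some $j\in T$, then $|\int_Ag\,d\lambda|\le\varepsilon\lambda(A)/2$, because complete grid intervals contribute zero. So, for $j\in T\cup\{0\}$,
$$\int g\tilde r\,d\lambda\le\sigma\varepsilon^2\big(1-\lambda(\mathcal B_j)/2\big),\qquad\text{whereas}\qquad\int gr\,d\lambda\ge\sigma\varepsilon^2(1-\delta).$$
Finally, $\mathbb E_T\int g(r-\tilde r)\,d\lambda=\mathbb E_T\int g(r-\bar r_n)\,d\lambda\le\varepsilon\sqrt\varrho$. This gives (5.3).

### 5.4 Some technical results

**Lemma 5.2** *Let $K$ be one of the kernels of Section 3, with weight $w_{T,Z}$. Put $k=h^{-S}$, $k_Z=h^{-|Z|}$ and $\zeta=\max_i\mathbb E\big[\mathbb E^2[K|\mathbf X_i,Y_i]\big]$. Then $\zeta\le C$ and*
$$\mathbb V\hat K\le C\Big(\frac\zeta m+\frac k{m^2}+\frac{kk_Z^2}{m^4}\Big).$$

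**Proof of Lemma 5.2** For a nonempty $I\subset\{1,2,3,4\}$, let $K_I$ and $w_I$ be the conditional expectations of $K$ and $w_{T,Z}$ given the observations indexed by $I$. Hoeffding's decomposition gives
$$\mathbb V\hat K\le\sum_I\lfloor m/4\rfloor^{-|I|}\,\mathbb EK_I^2 .$$
The kernel has degree at most one in each response, so $|K_I|\le Cw_I\prod_{i\in I}(1+|Y_i|)$. Since $\mathbb Ew_I\le\kappa^3$, we get $\mathbb EK_I^2\le C\sup w_I$.

Remove $|I|-1$ edges from the path $3-1-2-4$ so that each piece contains one element of $I$. Bound each removed edge by its maximum, which is $k$ for the middle edge and $k_Z\le k$ for the others. Integrate out the points outside $I$, starting from the ends of the pieces. Each remaining edge contributes at most $\kappa$. Thus $\sup w_I\le C$ if $|I|=1$, and $\sup w_I\le Ckk_Z^{|I|-2}$ otherwise. It remains to note that $kk_Z/m^3$ is the geometric mean of $k/m^2$ and $kk_Z^2/m^4$. ∎

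The last lemma compares two mixtures of the form (5.2). Let $F,g,g'$ be random functions on the cube, with $0<\alpha\le F\le1$ for a constant $\alpha$, and $|g|,|g'|\le h\le1/2$. Assume that $(F,-g,-g')$ has the same law as $(F,g,g')$, and put $f=F/\int F\,d\lambda$.

Independently draw $M\ge2m/\alpha$ uniform points $\mathbf x_1,\dots,\mathbf x_M$. Suppose that their positions determine a division into groups such that, given the positions, the values of $(F,g,g')$ on different groups are independent. Call a group *balanced* if, given the positions,
$$\mathbb E\Big[g(\mathbf x_i)g(\mathbf x_{i'})\prod_{l\in I}F(\mathbf x_l)\Big]=\mathbb E\Big[g'(\mathbf x_i)g'(\mathbf x_{i'})\prod_{l\in I}F(\mathbf x_l)\Big]\tag{5.4}$$
for every subset $I$ of the group and all distinct $i,i'\in I$.

**Lemma 5.3** *The total variation distance between the mixture laws of $\mathcal D'_m$ under $(f,g)$ and $(f,g')$ is at most $8/(\alpha M)+\sqrt\Sigma$, where*
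$$\Sigma=\mathbb E\sum_{\text{groups }\Gamma}8^{|\Gamma|}\Big(h^4\,\mathbf 1_{[\Gamma\text{ is unbalanced}]}+h^8\,\mathbf 1_{[|\Gamma|\ge4]}\Big).$$

**Proof of Lemma 5.3** Retain each point $\mathbf x_i$ with probability $F(\mathbf x_i)$, and give each retained point a response according to (5.2). When at least $m$ points are retained, the first $m$ form a sample with design density $f$. By Chebyshev's inequality, fewer than $m$ are retained with probability at most $4/(\alpha M)$, under either hypothesis. It is therefore enough to show that the laws of the enlarged data are within $\sqrt\Sigma$. The enlarged data consist of all $M$ positions, the retained set and its responses.

Given the positions, different groups yield independent data. In a group of size $t$, the retained set $I$ has the same law under both hypotheses. Given $I$, a vector of response signs $y$ has probability $2^{-|I|}p(y)$, where
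$$p(y)=\mathbb E\Big[\prod_{i\in I}(1+y_ig(\mathbf x_i))\,\Big|\,I\Big]\ge2^{-t}.$$
Define $p'$ in the same way with $g'$.

Expand the product. The terms of odd degree vanish by symmetry, so $|p-p'|\le2^{t+1}h^2$. If the group is balanced, the terms of degree two also agree: conditioning on $I$ weights the expectation by $\prod_{l\in I}F(\mathbf x_l)\prod_{l\in\Gamma\setminus I}(1-F(\mathbf x_l))$, and expanding this weight gives moments of the form (5.4). In that case $|p-p'|\le2^{t+1}h^4\mathbf 1_{[t\ge4]}$.

Since $(\sqrt p-\sqrt{p'})^2\le2^{t-2}(p-p')^2$, the squared Hellinger distance for the group is at most its term in $\Sigma$. Squared Hellinger distance is subadditive over independent groups, and Hellinger distance bounds total variation. Averaging over the positions, with Jensen's inequality, completes the proof. ∎
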